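\documentclass{article}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\bdet}{\beta_{\mathrm{det}}}
\newcommand{\brand}{\beta_{\mathrm{rand}}}
\newcommand{\bexp}{\beta_{\mathrm{exp}}}
\newcommand{\bfb}{\beta_{\mathrm{fb}}}

\title{The Value of Feedback in Scheduling\\ Monte Carlo Contract Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interruptible solver for $n$ problems can be built from contract algorithms whose executions succeed independently with a known probability $p$. On one processor, its acceleration ratio is at least $n/p$. We ask how much of the overhead above $n/p$ is caused by not knowing which executions have failed. Without this feedback, we find the optimal deterministic asymptotic ratio exactly, for all $n$ and $p$ and any number of identical processors. An exponential schedule attains it. Our other results concern one processor. For fixed $n$ and $p\to0$, the optimal overhead without feedback has order $p^{-1/2}$, even with randomization. With feedback it is $(\kappa_n+o(1))\,p^{-1/(2^{n+1}-1)}$ for an explicit constant $\kappa_n$, and exponential lengths are no longer optimal. For fixed $p<1$ and $n\to\infty$, feedback lowers the leading term of the optimal randomized overhead from $(\ln n)/(2p)$ to $(\ln n)/2$.
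\end{abstract}

\section{Introduction}

A {\em contract algorithm} is told its running time in advance, and may return nothing if it is stopped early. To obtain a system that can be queried at any moment about any of $n$ problems, one executes such algorithms repeatedly and keeps the best result for each problem. The {\em acceleration ratio}~\cite{RZ} compares the elapsed time with the length of the execution that supplies the answer. When executions never fail, the optimal deterministic schedule serves the problems in turn, with exponentially growing lengths. For several processors this was proved among cyclic schedules in~\cite{BFZ}, and among all schedules in~\cite{LAH}.

Monte Carlo contract algorithms, whose executions succeed with probability $p$, were considered in~\cite{A15} as the counterpart of a searcher who may overlook a target on a ray. That work gives a lower bound of $n/p$, and an exponential schedule of asymptotic ratio at most $(\e-1+p)n/p+O(1/p)$. We know of no later improvement of either bound.

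The two settings differ in one respect. A search ends at its first success, so a searcher who is still moving has seen only failures, and has no reason to revise its plan. A schedule continues after a success. If results can be checked, the scheduler can use past outcomes to choose both the next problem and the next length. {\em How much is this feedback worth, and how should it be used?} To our knowledge this question has not been raised. Answering it also requires the optimum without feedback, which was unknown.

The closest recent results concern executions that always succeed. A randomized schedule, based on the random shift of~\cite{KRT}, was given in~\cite{A15} and proved optimal for one problem in~\cite{ZDDPA}. Optimal schedules for the mean of the ratio, as opposed to the ratio with a mean in its denominator, were found in~\cite{Guo}. The last two papers average over a logarithmic time scale, as we will. Adversarial processor faults were treated in~\cite{AAK}, and policies for a deadline of known distribution in~\cite{ZCC}. Restart strategies~\cite{LSZ} observe failures, but stop at the first success. For unreliable search on a half-line,~\cite{BGMP} showed that monotone strategies are suboptimal, so the optimality of exponential schedules under random failures cannot be taken for granted.

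\smallskip\noindent
{\bf Contribution of this paper} \
We call a schedule {\em informed} if it sees the outcome of each execution, and {\em blind} otherwise. The {\em overhead} of a single-processor schedule is its asymptotic acceleration ratio minus $n/p$. Throughout, $p$ is known and failures are independent. Table~\ref{tab} summarizes the results.

\noindent
{\em Blind schedules:} \ On $m$ identical processors the optimal deterministic ratio is exactly
\[
\min_{b>1}\frac{b\,(b^{n/m}-1+p)}{p\,(b-1)}.
\]
An exponential schedule attains this value, so nothing is gained by following a long execution with shorter ones as insurance. The case $p=1$ is the theorem of~\cite{LAH}.

\noindent
{\em Informed schedules for small $p$:} \ On one processor, with $n$ fixed and $p\to0$, we determine the optimal overhead together with its leading constant. The exponent of $1/p$ is $\frac13,\frac17,\frac1{15},\dots$ for $n=1,2,3,\dots$, whereas for blind schedules it is always $\frac12$. The schedule retries a problem until it succeeds, and lengthens its executions after successes. Keeping exponential lengths and adapting only the choice of problem gives the exponent $1/(n+1)$ and no better.

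\noindent
{\em Informed schedules for many problems:} \ On one processor, with $p<1$ fixed and $n\to\infty$, the optimal overhead is $(\frac12+o(1))\ln n$. This is asymptotically $p$ times the overhead of the best randomized blind schedule.

In both limits, randomization alone already gives ratio $(1+o(1))n/p$, so the value of feedback lies in the overhead. Our lower bounds for unrestricted informed schedules allow random bits, and the matching upper bounds need none.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Schedules & $n$ fixed, $p\to0$ & $p<1$ fixed, $n\to\infty$\\
\hline
Blind, deterministic & $\sqrt{2n(n+1)}\;p^{-1/2}$ & $(\lambda(p)-1)\,n/p$\\
Blind, randomized & $\sqrt{2n}\;p^{-1/2}$ & $(\ln n)/(2p)$\\
Informed, exponential lengths & $\Theta(p^{-1/(n+1)})$ & $(\ln n)/2$\\
Informed & $\kappa_n\,p^{-1/(2^{n+1}-1)}$ & $(\ln n)/2$\\
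\hline
\end{tabular}
\caption{Leading term of the optimal overhead on one processor. The constants $\lambda(p)>1$ and $\kappa_n$ are given in Corollary~\ref{cor:det} and Theorem~\ref{thm:main}.}
\label{tab}
\end{table}

\section{Preliminaries}

\noindent
{\em Monte Carlo contracts.} There are $n$ problems and, except in Theorem~\ref{thm:det}, one processor. A {\em contract} is an uninterrupted execution of chosen length $x>0$ for one problem. It succeeds with probability $p\in(0,1)$, independently of the other outcomes and of the scheduler's random bits. We write $q=1-p$. Only finitely many contracts may start in a bounded time interval. Let $\ell_{i,t}$ be the length of the longest successful contract for problem $i$ that has finished by time $t$, or $0$ if there is none. Following~\cite{A15}, we use the asymptotic acceleration ratio
\[
\limsup_{t\to\infty}\ \max_i\ \frac{t}{\E[\ell_{i,t}]},
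\]
and call it simply the {\em ratio}. Since a schedule can be scaled down, a supremum over all $t\ge1$ would lead to the same infima over schedules.

\noindent
{\em Classes of schedules.} A blind schedule fixes all contracts and their start times in advance, possibly at random. An informed schedule learns the outcome of a contract when it finishes. It may also use random bits, which we take to be drawn at the outset. It has {\em exponential lengths} if it never idles and its $j$-th contract has length $x_0b^j$, where $b>1$ is fixed and $x_0$ may be random. We write $\bdet$, $\brand$, $\bexp$ and $\bfb$ for the infimum of the ratio over the four classes of Table~\ref{tab}, in that order.

For lower bounds on one processor we may assume that there is no idle time. Indeed, idle periods can be filled with contracts whose outcomes the scheduler ignores, and this does not decrease any $\ell_{i,t}$.

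\noindent
{\em Relative lengths.} For a contract that occupies $[T,T']$, with $T>0$, we always write
\[
u=\ln\frac{T'}{T},\qquad v=\frac{T'-T}{T'}=1-\e^{-u}.
\]
We have $u-v\le u^2/2$, and $(u-v)/u$ increases with $u$. As $u\to0$, $v\sim u$ and $u-v\sim u^2/2$. Last, $y^+$ stands for $\max\{y,0\}$.

\section{Deterministic scheduling without feedback}

When contracts never fail, a contract that is shorter than an earlier one for the same problem can be deleted. Here it cannot, since the longer one may have failed. Nor can the two simply be exchanged, since this lowers the expected result at intermediate times. We will instead apply an exchange argument to a relaxation that concerns only the final time. Define
\[
f(\nu)=\min_{b>1}\frac{b\,(b^\nu-q)}{p\,(b-1)}\qquad(\nu>0).
\]
The minimized expression is at least $\max\{b^\nu,b/(b-1)\}$. Hence the minimum is attained, and $f$ is continuous.

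\begin{theorem}\label{thm:det}
For $n$ problems, $m$ identical processors and $0<p\le1$, the optimal ratio of a deterministic blind schedule is $f(n/m)$. It is attained by an exponential round-robin schedule.
\end{theorem}

\begin{proof}
For the upper bound we extend the calculation of~\cite{A15} to the schedule of~\cite{BFZ}. Let $a=b^{1/m}$. Contract $k\ge0$ has length $a^k$, serves problem $k\bmod n$ and runs on processor $k\bmod m$, without idle time. Its finish time $T_k$ increases with $k$, and $T_k<a^kb/(b-1)$. At a time $t\in[T_{k-1},T_k)$, with $k\ge n$, each problem has a finished contract of index at least $k-n$. Thus
\[
\E[\ell_{i,t}]\ge\sum_{0\le h<\lfloor k/n\rfloor}pq^ha^{k-n-hn}=(1-o(1))\frac{p\,a^k}{b^{n/m}-q},
\]
and the best choice of $b$ gives ratio at most $f(n/m)$.

For the lower bound, suppose that some schedule has ratio less than $\beta$, where $\beta<f(n/m)$. Choose $\nu\in(0,n/m)$ with $\beta\le f(\nu)$. Substituting $b=1/(1-y)$ in the definition of $f$ gives
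\begin{equation}\label{eq:tangent}
q+p\beta y\le(1-y)^{-\nu}\qquad(0<y<1).
\end{equation}
For $\tau>x$ let $\varphi_x(\tau)=\tau(1-x/\tau)^{-\nu}$. We say that a sequence of lengths $x_1,\dots,x_k$ {\em fits in} $z$ if there are positive numbers $\tau_1,\dots,\tau_{k+1}=z$ such that $\tau_j>x_j$ and $\tau_{j+1}\ge\varphi_{x_j}(\tau_j)$ for all $j\le k$. Every finite sequence fits in some number.

\begin{lemma}\label{lem:fit}
Suppose that $x_1,\dots,x_k$ fits in $z$. Among contracts with these lengths, the longest successful one has expected length at most $z/\beta$.
\end{lemma}

\begin{proof}
We first show that the sequence still fits in $z$ after it is sorted in non-decreasing order. Suppose that $y=x_j>x_{j+1}=x$. By raising $\tau_j$, which violates no constraint, we may assume that $\tau_{j+1}=\varphi_y(\tau_j)$. By scaling, assume that $\tau_j=1$, so that $0<x<y<1$. With $h(y)=(1-(1-y)^{\nu+1})/y$ we have
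\[
\varphi_x(\varphi_y(1))=\bigl(1-y-x(1-y)^{\nu+1}\bigr)^{-\nu}=\bigl(1-x-y+xy\,h(y)\bigr)^{-\nu}.
\]
The numerator of $h$ is concave and vanishes at $0$, so $h(x)\ge h(y)$. Hence $\varphi_y(\varphi_x(1))\le\varphi_x(\varphi_y(1))\le\tau_{j+2}$. We can therefore exchange the two lengths, replacing $\tau_{j+1}$ by $\varphi_x(1)>1>y$. Repeated exchanges sort the sequence.

For the sorted sequence, let $V_j$ be the expected length of the longest success among the first $j$ contracts. Then $V_0=0$ and $V_j=qV_{j-1}+px_j$. If $\beta V_{j-1}\le\tau_j$, then~\eqref{eq:tangent} gives
\[
\beta V_j\le\tau_j\,(q+p\beta x_j/\tau_j)\le\varphi_{x_j}(\tau_j)\le\tau_{j+1}.
\]
By induction, $\beta V_k\le z$.
\end{proof}

Choose $t_0>0$ such that $\beta\,\E[\ell_{i,t}]\ge t$ for all $i$ and all $t\ge t_0$, and such that every contract starting at time $0$ has finished by $t_0$. For each problem $i$ we maintain a number $z_i$ in which its sequence of finished contracts fits. At time $t_0$ we take any such number. We then process the contracts in order of finish time, breaking ties arbitrarily.

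Consider a contract of length $x$ for problem $i$ that occupies $[T,T']$, with $T'>t_0$. By Lemma~\ref{lem:fit}, the current value satisfies $z_i\ge t$ for all $t\in[t_0,T')$, so $z_i\ge T'>x$. Consequently
\[
\varphi_x(z_i)\le z_i(1-x/T')^{-\nu}=z_i\,(T'/T)^\nu,
\]
and multiplying $z_i$ by $(T'/T)^\nu$ maintains the invariant.

The contracts on one processor are disjoint, so the product of their quotients $T'/T$ up to time $t$ is $O(t)$. At time $t$ we thus have $\prod_iz_i=O(t^{m\nu})$. But Lemma~\ref{lem:fit} gives $\prod_iz_i\ge t^n$. Since $m\nu<n$, this is a contradiction for large $t$.
\end{proof}

The final step, which bounds a product in two ways, is in the spirit of the potential used in~\cite{KW} for searching with several robots.

\subsection{Evaluation of the optimal schedule}

On one processor, the formula of Theorem~\ref{thm:det} can be compared directly with the earlier bounds.

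\begin{corollary}\label{cor:det}
For $n=1$ we have $\bdet=(1+1/\sqrt p)^2$. For fixed $n$ and $p\to0$,
\[
\bdet=n/p+\sqrt{2n(n+1)/p}+O(1).
\]
For all $n$ and $p<1$ we have $0\le\bdet-\lambda(p)\,n/p\le\e/p$, where $\lambda(p)=\min_{y>0}(\e^y-q)/y$ satisfies $1<\lambda(p)<\e-1+p$.
\end{corollary}

\begin{proof}
With $b=1+z$, the expression to be minimized is $(b+\dots+b^n)/p+1+1/z$. Here $b+\dots+b^n\ge n+n(n+1)z/2$, with equality for $n=1$, and with error $O(z^2)$ for fixed $n$ and $z\to0$. Optimizing $z$ gives the first two claims.

For the third, put $b=\e^{y/n}$ and use $n/y\le b/(b-1)\le1+n/y$. The minimizer in $\lambda(p)$ solves $\e^y(1-y)=q$, so it is less than $1$. This gives both the error term and $\lambda(p)<\e-q$. Last, $\lambda(p)>1$ because $\e^y-q>y$.
\end{proof}

\section{Randomization and exponential lengths}

The outcomes of contracts are a source of random bits. To measure what they are worth as information, we must first see what random bits achieve alone. In this section we do so, and we also evaluate the simplest use of feedback. For $1\le T_1\le T_2$ define
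\[
A(T_1,T_2)=\int_{T_1}^{T_2}\sum_i\E[\ell_{i,t}]\,\frac{dt}{t^2}.
\]
Part (a) of the next lemma is the usual argument with a log-uniform interruption (see~\cite{ZDDPA}). Part (b) adapts the random shift of~\cite{KRT} and~\cite{A15}.

\begin{lemma}\label{lem:avg}
Let $\mu>0$.

(a) If $\limsup_{T\to\infty}A(1,T)/\ln T\le\mu$ for every fixed choice of the scheduler's random bits, then the schedule has ratio at least $n/\mu$.

(b) Suppose that $A(T_1,T_2)\ge\mu\ln(T_2/T_1)-C$ for a constant $C$ and all $1\le T_1\le T_2$. Then a random rescaling of the schedule, with a random relabeling of the problems, achieves ratio at most $n/\mu+\epsilon$, for any given $\epsilon>0$. A deterministic informed schedule achieves the same.
\end{lemma}

\begin{proof}
(a) A schedule of ratio $\beta$ has $\liminf A(1,T)/\ln T\ge n/\beta$. For each choice of bits $A(1,T)/\ln T\le1$, since $\sum_i\ell_{i,t}\le t$. By Fatou's lemma, the assumed bound therefore also holds after averaging over the bits.

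(b) Let $g(y)=\e^{-y}\sum_i\E[\ell_{i,\e^y}]$, and fix $\eta>0$ and an integer $J$. Since $\ell_{i,t}$ is non-decreasing, $g(y)\ge\e^{-\eta}g(y')$ for $y'\in[y-\eta,y]$. Multiply all times by $\e^{-j\eta}$, with $j$ uniform in $\{1,\dots,J\}$, and apply a uniform cyclic shift to the problems. In the new schedule, for all $i$ and $t\ge1$, the value of $\E[\ell_{i,t}]/t$ is
\[
\frac1{nJ}\sum_{j=1}^Jg(\ln t+j\eta)\ge\frac{\e^{-\eta}}{nJ\eta}A(t,t\e^{J\eta})\ge\frac{\e^{-\eta}}n\Bigl(\mu-\frac C{J\eta}\Bigr).
\]
It suffices to take $\eta$ small and then $J$ large.

An informed schedule can instead begin with $M$ contracts of length $1/M$. Every pattern of outcomes has probability at most $\max\{p,q\}^M$. The patterns can thus be divided into $nJ$ classes whose probabilities tend to $1/(nJ)$ as $M\to\infty$. The observed class selects the scale and the shift, and the selected schedule starts at time $1$. This delay does not affect the asymptotic ratio.
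\end{proof}

The simplest use of feedback is the {\em persistent} rule. The problems form a queue, every contract serves the problem at the front, and this problem moves to the back when a contract for it succeeds.

\begin{lemma}\label{lem:exp}
For all $n$ and $p<1$,
\begin{align}
\brand&\le\inf_{b>1}\ \frac np\cdot\frac{b\ln b}{b-1}\cdot\Bigl(1+\frac p{b^n-1}\Bigr),\label{eq:rand}\\
\bexp&=\inf_{b>1}\ \frac np\cdot\frac{b\ln b}{b-1}\cdot\Bigl(1-\Bigl(\frac p{b-q}\Bigr)^n\Bigr)^{-1}.\label{eq:exp}
\end{align}
\end{lemma}

\begin{proof}
Scaling does not change the limit of $A(1,T)/\ln T$, so let contract $j$ have length $b^j$. As $j\to\infty$ it has $u\to\ln b$, and the integral of $dt/t^2$ over it is $(1+o(1))(b-1)^2/b^{j+1}$. Suppose that $\sum_i\E[\ell_{i,t}]=(Q+o(1))b^j$ during this contract, and put $\mu=Q(b-1)^2/(b\ln b)$. Then Lemma~\ref{lem:avg}(a) applies with $\mu$, and Lemma~\ref{lem:avg}(b) applies with every smaller value.

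The blind round-robin schedule has
\[
Q=\sum_{h=1}^n\frac{p\,b^{-h}}{1-qb^{-n}}=\frac{p\,(b^n-1)}{(b-1)(b^n-q)},
\]
which gives~\eqref{eq:rand}. Under any assignment of problems, $\sum_i\ell_{i,t}$ is at most the total length of the $n$ most recent successes, and the persistent rule attains this total. The gaps between successes are independent geometric variables $X\ge1$, with $r=\E[b^{-X}]=p/(b-q)$. The best value is thus $Q=r+\dots+r^n=p(1-r^n)/(b-1)$, which gives~\eqref{eq:exp}.
\end{proof}

\begin{theorem}\label{thm:rand}
For fixed $n$ and $p\to0$,
\[
\brand=n/p+\sqrt{2n/p}+O(1),\qquad \bexp=n/p+\Theta(p^{-1/(n+1)}).
\]
\end{theorem}

\begin{proof}
Let $\eta=\sqrt{p/(2n)}$. For $b=\e^{2\eta}$, each of the last two factors in~\eqref{eq:rand} is $1+\eta+O(p)$. This gives the upper bound on $\brand$.

For the lower bound, fix the random bits of a blind schedule and let $\gamma=-\ln q$. If $M_i(y)$ contracts longer than $y$ have finished for problem $i$ by time $t$, then $\E[\ell_{i,t}]=\int_0^\infty(1-\e^{-\gamma M_i(y)})\,dy$. By concavity, $1-\e^{-X}\le1-g+g\ln g+gX$ for all $g\in(0,1]$. We take $g=\min\{1,(y/(2\eta t))^\eta\}$, integrate over $y$ and sum over $i$. This yields
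\[
\sum_i\E[\ell_{i,t}]\le\frac{2n\eta^3\,t}{(1+\eta)^2}+\frac\gamma{1+\eta}\sum_x\frac{x^{1+\eta}}{(2\eta t)^\eta},
\]
where $x$ ranges over the lengths of all finished contracts. Now divide by $t^2$. The term of one contract, integrated from its finish time to infinity, equals
\[
\frac{\gamma\,v}{(1+\eta)^2}\Bigl(\frac v{2\eta}\Bigr)^\eta\le\frac{\gamma\,v\,\e^{v/2-\eta}}{(1+\eta)^2}\le\frac{\gamma\,\e^{-\eta}}{(1+\eta)^2}\,u.
\]
Here we used $z\le\e^{z-1}$ and $u\ge v/(1-v/2)\ge v\e^{v/2}$. The contracts that start before time $1$ contribute a constant, and the values $u$ of the contracts within $[1,T]$ sum to at most $\ln T$. Lemma~\ref{lem:avg}(a) thus applies with
\[
\mu=\frac{2n\eta^3+\gamma\e^{-\eta}}{(1+\eta)^2}=p\,(1-2\eta+O(p)),
\]
which proves the first claim.

For the second claim, put $b=1+pz$ in~\eqref{eq:exp}, so that $p/(b-q)=1/(1+z)$. The function $b\ln b/(b-1)$ is increasing, and is $1+\Theta(b-1)$ for $b\le2$. The overhead is therefore $\Omega(1/p)$ if $b>2$, and $\Omega(z+(1+z)^{-n}/p)$ otherwise. Both are $\Omega(p^{-1/(n+1)})$, and $z=p^{-1/(n+1)}$ attains this order.
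\end{proof}

\section{Scheduling with feedback when successes are rare}

We now let the lengths depend on the outcomes as well. This section proves our main result.

\begin{theorem}\label{thm:main}
Fix $n\ge1$ and let $N=2^{n+1}-1$. On one processor, as $p\to0$,
\[
\bfb=\frac np+(\kappa_n+o(1))\,p^{-1/N},\qquad
\kappa_n=\frac{nN}{N-1}\Bigl(2\,(4^n-2^n)^{2^n}\Bigr)^{1/N}.
\]
The upper bound is achieved by deterministic informed schedules.
\end{theorem}

For example, $\kappa_1=3$ and $\kappa_2\approx10.66$.

We first express the ratio through a cost per contract. The {\em state} at time $t$ is the vector $s$ with $s_i=\ell_{i,t}/t$; note that $\sum_is_i\le1$. Suppose that a contract for problem $i$ starts in state $s$. If it fails, the new state is $s'=\e^{-u}s$. If it succeeds, the new state $s''$ is obtained from $s'$ by replacing $s'_i$ with $\max\{s'_i,v\}$. The {\em waste} of the contract is
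\[
w=(u-v)+\min\{v,s'_i\}=u-(v-s'_i)^+.
\]
The term $u-v$ penalizes long contracts, whose results arrive late. The term $\min\{v,s'_i\}$ accounts for the earlier result that a success would supersede.

A {\em potential} is a uniformly bounded function $\Psi$ of the history. We write $\Delta\Psi$ for its expected change over a contract, given the history at the start of that contract.

\begin{lemma}\label{lem:waste}
Consider a schedule with no idle time after time $1$. Let $R$ be the set of contracts contained in $[T_1,T_2]$, where $T_1\ge1$. Then
\begin{equation}\label{eq:account}
\Bigl|A(T_1,T_2)-p\,\E\sum_R(u-w)\Bigr|\le3.
\end{equation}
Moreover, let $\Psi$ be a potential and $0\le\Lambda<1$.

(a) If $w+\Delta\Psi\ge\Lambda u$ for all contracts from time $1$ on, then the schedule has ratio at least $n/(p(1-\Lambda))\ge n/p+n\Lambda/p$.

(b) If $w+\Delta\Psi\le\Lambda u$ for all these contracts, and their values $u$ are uniformly bounded, then for every $\epsilon>0$ some deterministic informed schedule has ratio at most $n/(p(1-\Lambda))+\epsilon$.
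\end{lemma}

\begin{proof}
The integral of $\sum_j\ell_{j,t}/t^2$ over a contract is $\sum_j(s_j-s'_j)$. A success then raises the sum of the coordinates by $(v-s'_i)^+=u-w$. This sum stays in $[0,1]$, so the integral over all of $R$ differs by at most $1$ from the total of these increases. The rest of $[T_1,T_2]$ consists of at most two intervals on which every $\ell_{j,t}$ is constant, and each contributes at most $1$. Membership in $R$ and the value $u-w$ are determined when a contract starts. Taking expectations gives~\eqref{eq:account}.

For the same reason, the expected sum of $\Delta\Psi$ over the first $k$ contracts of $R$ telescopes, and is at most $2\sup|\Psi|$ in absolute value. Let $k\to\infty$. In case (a) we obtain $\E\sum_R(u-w)\le(1-\Lambda)\ln(T_2/T_1)+O(1)$. In case (b) we have $\sum_Ru\ge\ln(T_2/T_1)-2\sup u$, and so $\E\sum_R(u-w)\ge(1-\Lambda)\ln(T_2/T_1)-O(1)$. Both bounds hold for every choice of the random bits, and Lemma~\ref{lem:avg} completes the proof.
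\end{proof}

Under the persistent rule, a result at position $k$ of the queue is superseded only after $k$ further successes. The scheduler can postpone these successes by running fewer and longer contracts, which itself causes waste. Balancing the two costs takes a square root at each position. This motivates the following functions, for $k=0,\dots,n$:
\[
\theta_k=2^{-k},\qquad H_k(y)=\frac p{2\theta_k^2}\Bigl(\frac{2y}{p^2}\Bigr)^{\theta_k}.
\]
They are increasing and concave, vanish at $0$, and satisfy
\begin{equation}\label{eq:rec}
pH_0(y)=y,\qquad pH_{k-1}(y)=\tfrac12\bigl(\theta_kH_k(y)\bigr)^2.
\end{equation}
We also define
\begin{equation}\label{eq:L}
L=\min_{u>0}\Bigl(\frac u2+\frac{pH_n(u)}u\Bigr).
\end{equation}
Differentiation shows that the minimizer $u_0$ solves $u_0^{2-\theta_n}=2^{\theta_n}(4^n-2^n)p^{2-2\theta_n}$, and that $L=u_0N/(N-1)$. Hence
\[
L=\frac{\kappa_n}n\,p^{1-1/N}.
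\]
In particular, $L\to0$ and $L/p\to\infty$ as $p\to0$. Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:upper} and~\ref{lem:lower} below.

\subsection{A schedule with adaptive lengths}

The schedule {\sc Stretch} starts at time $1$ and follows the persistent rule. In this subsection we index the state by position in the queue, so that $s_1$ belongs to the problem being served. At time $T$, in state $s$, {\sc Stretch} runs a contract of length $(\e^u-1)T$, where $u$ solves
\begin{equation}\label{eq:rule}
u=u_0+\sum_{k=1}^n\theta_kH_k(\e^{-u}s_k).
\end{equation}
The right-hand side is continuous and non-increasing in $u$. There is thus a unique solution, and it lies between $u_0$ and $u_0+\sum_k\theta_kH_k(1)$.

\begin{lemma}\label{lem:upper}
For all $n$ and $p$ with $L<1$, and every $\epsilon>0$, some deterministic informed schedule has ratio at most $n/(p(1-L))+\epsilon$.
\end{lemma}

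\begin{proof}
We analyze {\sc Stretch} with the potential $\Psi=\sum_kH_k(s_k)$. Let $g_k=\theta_kH_k(s'_k)$ and $G=\sum_kg_k$, so that $u=u_0+G$. Passing from $s$ to $s'$ lowers the potential by
\[
\sum_k(\e^{\theta_ku}-1)H_k(s'_k)\ge uG.
\]
A success moves each position $k\ge2$ to $k-1$, and puts the value $\max\{s'_1,v\}$ at position $n$. This value is at most $u$, since $s'_1\le\sqrt{2s'_1}=g_1$. Bounding the increase caused by a success by the whole new potential, we obtain
\[
\Delta\Psi\le-uG+p\sum_{k=2}^nH_{k-1}(s'_k)+pH_n(u).
\]
Also, $w\le u^2/2+s'_1=u^2/2+pH_0(s'_1)$. From~\eqref{eq:rec} and $\sum_kg_k^2\le G^2$ it follows that
\[
w+\Delta\Psi\le\frac{u^2}2-uG+\frac{G^2}2+pH_n(u)=\frac{u_0^2}2+pH_n(u).
\]
Since $u\ge u_0$ and $H_n$ is concave, the last expression is at most $(u/u_0)(u_0^2/2+pH_n(u_0))=Lu$. We conclude by Lemma~\ref{lem:waste}(b).
\end{proof}

This bound is not only asymptotic in $p$. For $n=1$ and $p=10^{-3}$ it gives an overhead below $31$, while the optimal deterministic blind schedule has an overhead above $64$.

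\subsection{A matching lower bound}

A general schedule has two options that {\sc Stretch} does not use. It may serve the problems in any order, and it may run extremely short contracts, whose successes are cheap to supersede. Our potential has one factor for each option.

\begin{lemma}\label{lem:lower}
Fix $n$ and $\epsilon\in(0,\frac1{10}]$. For all sufficiently small $p$, every informed schedule, randomized or not, has ratio at least $n/p+(1-7\epsilon)\,nL/p$.
\end{lemma}

\begin{proof}
Let $c=(1-3\epsilon)^2$, $K=2^n/\epsilon$ and $\delta=\epsilon/(nK)$. For a state $s$, let $\sigma_1\le\dots\le\sigma_n$ be the numbers $\min\{s_j,3L\}$ in sorted order. We use the potential $\Psi=cFZ$, where
\[
F=\max\{KL,H_1(\sigma_1),\dots,H_n(\sigma_n)\},\qquad Z=1+\sum_j\min\{s_j/p,\delta\}.
\]
Both factors are non-decreasing in every coordinate of $s$. All asymptotic statements below are for $p\to0$, and are uniform over states and contracts. For instance, $F=o(1)$, because $H_k(3L)=\Theta(p^{1-2\theta_k}L^{\theta_k})$.

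Consider a contract for problem $i$ that starts in state $s$. Primes on $F$ and $Z$ denote their values at $s'$ and $s''$. We have $\Delta\Psi=c(J-D)$, where $D=FZ-F'Z'$ and $J=p(F''Z''-F'Z')$. By monotonicity,
\begin{equation}\label{eq:J}
J\ge p(F''-F')\ge0\qquad\text{and}\qquad J\ge pF'(Z''-Z').
\end{equation}

If $F=KL$, we call the state {\em calm} and put $\rho=L$. Otherwise we call it {\em critical}, fix $k$ with $F=H_k(\sigma_k)$, and put $\rho=\theta_kF\ge L/\epsilon$. In both cases $\rho\le F/2=o(1)$.

We first bound $D$. We have $Z\le1+n\delta$ and $Z-Z'\le n\delta u$, where $n\delta=\epsilon^22^{-n}$. In a calm state $F'=F$, and in a critical state $F'\ge\e^{-\theta_ku}F\ge F-\rho u$. Since $D=(F-F')Z+F'(Z-Z')$, we obtain
\begin{equation}\label{eq:D}
D\le\epsilon\rho u\quad\text{(calm)},\qquad D\le(1+\epsilon)\rho u\quad\text{(critical)}.
\end{equation}
We will show that
\begin{equation}\label{eq:claim}
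w+cJ\ge(c-o(1))\rho u\quad\text{(calm)},\qquad w+cJ\ge(\sqrt c-o(1))\rho u\quad\text{(critical)}.
\end{equation}
This suffices. Indeed, $c(1-\epsilon)>1-7\epsilon$, and $\sqrt c-c(1+\epsilon)=(1-3\epsilon)(2\epsilon+3\epsilon^2)>\epsilon$. For small $p$,~\eqref{eq:D} and~\eqref{eq:claim} therefore give $w+\Delta\Psi\ge(1-7\epsilon)Lu$ in a calm state, and $w+\Delta\Psi\ge\epsilon\rho u\ge Lu$ in a critical one. The result then follows from Lemma~\ref{lem:waste}(a).

\smallskip\noindent
{\em Case 1: $u\ge3\rho$.} \ The function $(u-v)/u$ is increasing, and equals $(3/2-o(1))\rho$ at $u=3\rho$. Hence $w\ge\rho u$, which gives~\eqref{eq:claim}.

\smallskip
In the remaining cases $u<3\rho=o(1)$. Thus $v\sim u$, $u-v\sim u^2/2$ and $F'\sim F$.

\smallskip\noindent
{\em Case 2: $v\le\delta p$.} \ Here $Z''-Z'=(v-s'_i)^+/p$. By~\eqref{eq:J}, and since $cF'\le1$,
\[
w+cJ\ge\min\{v,s'_i\}+cF'(v-s'_i)^+\ge cF'v\ge(2c-o(1))\rho u.
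\]
This gives~\eqref{eq:claim}, because $2c\ge\sqrt c\ge c$.

\smallskip\noindent
{\em Case 3: $v>\delta p$ and the state is calm.} \ We have $v<3L$, and some coordinate of $s''$ is at least $v$. Hence $F''\ge H_n(v)\ge H_n(\delta p)=\Theta(p^{1-\theta_n})$. On the other hand $F'=KL=\Theta(p^{1-1/N})$, which is of smaller order since $\theta_n>1/N$. Therefore $J\ge(1-o(1))pH_n(u)$, and~\eqref{eq:L} gives
\[
w+cJ\ge(c-o(1))\bigl(u^2/2+pH_n(u)\bigr)\ge(c-o(1))Lu.
\]

\smallskip\noindent
{\em Case 4: $v>\delta p$ and the state is critical.} \ Let $y=\min\{v,\e^{-u}\sigma_k\}\le3L$. Note that $pH_{k-1}(\sigma_k)=\rho^2/2$, by~\eqref{eq:rec}. We first verify that
\begin{equation}\label{eq:large}
H_{k-1}(y)/F\to\infty\qquad\text{and, for small $p$,}\qquad y\ge pH_{k-1}(y).
\end{equation}
If $y=\e^{-u}\sigma_k$, then $H_{k-1}(y)/F\sim\theta_k\rho/(2p)\to\infty$. If $y=v$, then $H_{k-1}(y)\ge H_{k-1}(\delta p)=\Theta(p^{1-2\theta_k})$, whereas $F\le H_k(3L)=o(p^{1-2\theta_k})$. This proves the first part. Since $F/p\to\infty$, it follows that $H_{k-1}(y)/p\to\infty$, and hence $y/p^2\to\infty$. The quotient
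\[
\frac y{pH_{k-1}(y)}=\theta_{k-1}^2\Bigl(\frac{2y}{p^2}\Bigr)^{1-\theta_{k-1}}
\]
thus equals $1$ if $k=1$, and tends to infinity if $k\ge2$. This proves the second part.

At least $n-k+1$ coordinates of $s'$ are at least $y$. If $s'_i\ge y$, then $w\ge u-v+y$. If $s'_i<y$, then $k\ge2$, and at least $n-k+2$ coordinates of $s''$ are at least $y$, so that $F''\ge H_{k-1}(y)$. In either situation,~\eqref{eq:J} and~\eqref{eq:large} give
\[
w+cJ\ge(1-o(1))\bigl(u^2/2+c\,pH_{k-1}(y)\bigr).
\]
If $y=\e^{-u}\sigma_k$, the right-hand side is $(1-o(1))(u^2+c\rho^2)/2\ge(\sqrt c-o(1))\rho u$. If $y=v$, then $v\le\sigma_k\le3L$, and concavity gives
\[
c\,pH_{k-1}(v)\ge c\,\frac v{\sigma_k}\cdot\frac{\rho^2}2\ge\frac{c\,\rho v}{6\epsilon}\ge\sqrt c\,\rho v,
\]
where we used $\rho\ge L/\epsilon$ and $\sqrt c\ge6\epsilon$. This establishes~\eqref{eq:claim} in all cases.
\end{proof}

\section{Scheduling with feedback for many problems}

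We turn to the opposite limit. With a long queue, the persistent rule with exponential lengths already attains the leading term of the optimal overhead.

\begin{theorem}\label{thm:many}
On one processor, for fixed $p\in(0,1)$ and $n\to\infty$,
\[
\brand=\frac np+(1+o(1))\frac{\ln n}{2p},\qquad \bfb=\frac np+(1+o(1))\frac{\ln n}2.
\]
The second estimate also holds for $\bexp$, and for the infimum over deterministic informed schedules.
\end{theorem}

\begin{proof}
For the upper bounds, take $b=n^{1/n}$ in~\eqref{eq:rand} and $b=q+pn^{1/n}$ in~\eqref{eq:exp}. In both expressions the last factor is $1+O(1/n)$, and the middle factor is $1+(1+o(1))(b-1)/2$. Lemma~\ref{lem:avg}(b) removes the random bits from the informed schedule.

For the lower bounds, let $\psi(y)=a\ln(1+y/a)$, where $a>0$ will be chosen later. This function is increasing and concave, with $\psi(y)\le y$ and $y\psi'(y)\le a$. Consequently
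\begin{equation}\label{eq:psi}
\psi(y)-\psi(\e^{-u}y)\le au,\qquad \min\{v,y\}+\psi(\max\{v,y\})-\psi(y)\ge\psi(v).
\end{equation}
We also claim that for fixed $\omega\in(0,1]$ and $a\to0$, uniformly in $u$,
\begin{equation}\label{eq:omega}
u-v+\omega\psi(v)\ge(1-o(1))\rho u,\qquad\text{where }\rho=\sqrt{\omega a\ln(1/a)}.
\end{equation}
If $u\ge3\rho$, then $u-v\ge\rho u$, as before. Otherwise $v\sim u$, and we use $\omega\psi(\rho/2)\sim\rho^2/2$. If $v\ge\rho/2$, the left-hand side is at least $(1-o(1))(u^2+\rho^2)/2$. If $v<\rho/2$, concavity gives $\omega\psi(v)\ge(1-o(1))\rho v$. Either bound implies~\eqref{eq:omega}.

For an informed schedule, take $\Psi=\frac1p\sum_j\psi(s_j)$. By~\eqref{eq:psi},
\[
w+\Delta\Psi\ge u-v+\psi(v)-nau/p.
\]
Choose $\omega=1$ and $a=p^2\ln n/(2n^2)$. Then $\rho\sim p\ln n/n$ and $na/p\sim\rho/2$. Lemma~\ref{lem:waste}(a) applies with $\Lambda=(1-o(1))\,p\ln n/(2n)$, and gives the bound on $\bfb$.

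For a blind schedule, fix its random bits. Let $\bar s$ be the state that would result if all contracts succeeded; it is not random. The longest finished contract for the problem being served, if there is one, has succeeded with probability $p$. Hence $\E[w]\ge u-v+p\min\{v,\bar s'_i\}$. With $\Psi=p\sum_j\psi(\bar s_j)$,~\eqref{eq:psi} gives
\[
\E[w]+\Delta\Psi\ge u-v+p\psi(v)-pnau.
\]
Choose $\omega=p$ and $a=\ln n/(2pn^2)$. Then $\rho\sim\ln n/n$ and $pna\sim\rho/2$, so the right-hand side is at least $\Lambda u$ with $\Lambda=(1-o(1))\ln n/(2n)$. The contracts are fixed in advance, so summing over them and using~\eqref{eq:account} gives $A(1,T)\le p(1-\Lambda)\ln T+O(1)$. The bound on $\brand$ follows from Lemma~\ref{lem:avg}(a).
\end{proof}

\section{Conclusion}

Exponential schedules remain optimal among deterministic schedules when contracts fail at random and the failures go unseen. When failures are seen and successes are rare, adapting the lengths reduces the overhead by a power of $1/p$, and each additional problem roughly halves the remaining exponent.

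Several questions are left open. We have estimated $\bfb$ in two limits, but have not found its value for given $n$ and $p$. How does the overhead pass from one limit to the other when $n$ is of order $\log\log(1/p)$? What is feedback worth on several processors, where a contract must be chosen while other outcomes are still pending? Last, checking a result may itself take time, and it would be interesting to know which results a scheduler should then check.

\end{document}
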